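\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\nin}{\noindent}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\cA}{\mathcal A}
\newcommand{\head}[1]{\medskip\nin\textbf{#1}}

\title{An $n^3$ Sample Size Threshold for the RGCov Estimator\\ in a VAR with One Common Bubble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed number $n$ of series, the regularized Generalized Covariance (RGCov) estimator is consistent whatever the shrinkage coefficient. We determine how far this extends to increasing $n$ in an explicit example. The model is a VAR(1) with one equally loaded noncausal component, all other eigenvalues zero, and Gaussian scale mixture errors with enough moments. All $n^2$ coefficients are estimated, over a set bounded in operator norm, from the levels and squares of the residuals at two or more lags. The sample size satisfies $n^{2+\gamma}\le T\le n^{1/\gamma}$ and the shrinkage coefficient has a finite limit $\delta$. The outcome depends on the sign of an explicit rational function $A(\delta)$. If $A(\delta)>0$, which includes $\delta=0$, the estimator is consistent throughout this range. If $A(\delta)<0$, there is a sharp threshold $T=c^*(\delta)n^3$, below which the global minimizer converges to a purely causal model. Every fixed $\delta>0$ falls in the second case for Student errors with sufficiently many degrees of freedom. A simple correction of the objective function removes the threshold.
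\end{abstract}

\section{Introduction}

In a mixed causal-noncausal vector autoregression (VAR), an eigenvalue outside the unit circle represents a bubble shared by the component series. Second-order moments do not distinguish such an eigenvalue from its reciprocal. The Generalized Covariance (GCov) estimator separates the two by minimizing a portmanteau statistic of nonlinearly transformed residuals [Gourieroux and Jasiak (2017, 2023)]. To make it usable with many series, Giancaterini, Hecq, Jasiak and Manafi Neyazi (2025), hereafter GHJM, add a ridge term $\delta_T I$ to the variance matrix in this statistic. Their RGCov estimator is consistent both when $\delta_T\to\delta>0$ and when $\delta_T\to0$ [GHJM, Propositions 1 and 2]. In that theory the dimension $n$ is fixed, and a positive limit $\delta$ costs only efficiency.

This paper shows that the cost can be an additional factor of almost $n$ in the sample size. We study a simplified version of the first Monte Carlo design of GHJM: a VAR(1) with a single nonzero eigenvalue, which is noncausal and loads equally on all series. The errors are spherical Gaussian scale mixtures with enough moments, and the transformations are levels and squares. The sample size $T$ is polynomial in $n$ and at least $n^{2+\gamma}$, slightly more than the number of coefficients. We obtain three results for this model.

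i) With vanishing shrinkage, or none, the estimator is consistent.

ii) With a limit $\delta$ such that an explicit function $A(\delta)$ is negative, the estimator converges to the causal counterpart of the true model when $\lim T/n^3<c^*(\delta)$, and it is consistent when $\lim T/n^3>c^*(\delta)$. For Student errors with a large number $\nu$ of degrees of freedom, $A(\delta)<0$ exactly when $\delta$ exceeds a critical value of order $1/\nu$.

iii) Subtracting a degrees of freedom term from the objective function restores consistency for every finite $\delta$.

Thus, for each $\delta>0$, any extension of Proposition 1 of GHJM to increasing dimension that covers these models must require $T$ to be at least of order $n^3$.

To our knowledge, the existing consistency results for the GCov and RGCov estimators keep $n$ fixed, including those under misspecification [Manafi Neyazi (2025)]. Giancaterini et al.\ (2026) study shrinkage in high-dimensional tests of serial dependence, where no autoregressive parameter is estimated. Spurious \emph{local} optima at reciprocal roots are documented by Bec et al.\ (2020) for the likelihood and by Cubadda et al.\ (2024) for GCov, who recommend a global search. The failure in ii) concerns the \emph{global} minimum in an identified model, so such a search does not prevent it.

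The mechanism has two antecedents. Han and Phillips (2006) show that, with many moments, the expected GMM objective contains a noise term that can outweigh the signal. Continuous updating makes this term independent of the parameter [Newey and Windmeijer (2009)], and the ridge undoes that property. Also, the distribution of a portmanteau statistic changes when residuals are uncorrelated but dependent [Francq et al.\ (2005)]. In our model these two effects have the same order and opposite signs. Each is a fraction $1/n$ of the noise in the objective function, and the main task is to compute them after minimization over $n^2$ parameters.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 applies them to Student and Laplace errors, and Section 5 concludes. The main proofs are in Appendix A.

\section{The VAR Model and RGCov Estimator}

\subsection{The Model}

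Fix $\rho\in(0,1)$ and let $w=n^{-1/2}(1,\dots,1)'$. The $n$-dimensional process $(Y_t)$ is the strictly stationary solution of
\begin{equation}\label{model}
Y_t=\Phi_0Y_{t-1}+u_t,\qquad \Phi_0=\rho^{-1}ww',\qquad u_t=\sqrt{s_t}\,z_t .
\end{equation}
The $z_t$ are i.i.d.\ $N(0,I_n)$. The $s_t$ are i.i.d., positive, nondegenerate and independent of $(z_t)$, with a law that does not depend on $n$. We write
\[
\mu_j=E s_t^j,\qquad \kappa_1=\mu_2-\mu_1^2>0,\qquad \kappa_2=\mu_3-\mu_1\mu_2>0 .
\]
The equally weighted index $w'Y_t$ is a noncausal AR(1), the common bubble. The causal counterpart of $\Phi_0$ is
\[
\Phi_1=\rho\, ww' .
\]
Its residuals are serially uncorrelated but not independent.

\subsection{The RGCov Estimator}

Let $v_t(\Phi)\in\mathbb R^{2n}$ contain the $n$ components of $Y_t-\Phi Y_{t-1}$, followed by their squares. We observe $Y_{-H},\dots,Y_T$. The matrix $\hat\Gamma(h;\Phi)$ is the empirical covariance, with divisor $T$, of the pairs $(v_t(\Phi),v_{t-h}(\Phi))$, $t=1,\dots,T$. Its population value is $\Gamma(h;\Phi)$. The RGCov estimator $\hat\Phi_T$ is any global minimizer of
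\begin{equation}
L_T(\Phi)=\sum_{h=1}^H\Tr\Big\{\hat\Gamma(h;\Phi)[\hat\Gamma(0;\Phi)+\delta_TI]^{-1}\hat\Gamma(h;\Phi)'[\hat\Gamma(0;\Phi)+\delta_TI]^{-1}\Big\}
\end{equation}
over $\Theta=\{\Phi\in\mathbb R^{n\times n}:\|\Phi\|\le M\}$. Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The choice $\delta_T=0$ gives the GCov estimator, and we set $L_T=+\infty$ where the inverse does not exist.

\head{Assumption 1:}

i) $H\ge2$ and $M>1/\rho$ are fixed, $\delta_T\ge0$, and $\delta_T\to\delta\in[0,\infty)$.

ii) $n\to\infty$ and $n^{2+\gamma}\le T\le n^{1/\gamma}$ for a fixed $\gamma\in(0,1/3)$.

iii) $Es_t^{q_0}<\infty$, where $q_0$ depends only on $\gamma$ and is chosen in step 2 of Appendix A.

\medskip
The model is identified for every $n\ge2$: the equations $\Gamma(1;\Phi)=\Gamma(2;\Phi)=0$ hold only at $\Phi_0$, by (\ref{cov}) and Lemma A.3.

\section{The RGCov Estimator in Increasing Dimension}

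\subsection{Definition of the Constants}

\head{Definition 1:} For $\delta\ge0$ let
\[
a_0=\frac1{\mu_1+\delta},\qquad a_1=\frac1{\rho^2\mu_1+\delta},\qquad b=\frac1{2\mu_2+\delta},\qquad \bar g=a_0\mu_1+2b\mu_2,
\]
and
\begin{align*}
A_+(\delta)&=(1-\rho^2)\rho^2(1-\rho^{2H})\big[2a_1b\kappa_2+4b\mu_1(a_0\kappa_1+2b\kappa_2)\big],\\
A_-(\delta)&=(1-\rho^2)\big[2(H\bar g-a_0\mu_1)\mu_1a_0a_1+8H\bar g\,b^2(\mu_2+\rho^2\kappa_1)\big],\\
A(\delta)&=A_+(\delta)-\delta A_-(\delta),\qquad B=(1-\rho^2)^4\sum_{h=1}^H\rho^{4h},\qquad c^*(\delta)=-A(\delta)/B .
\end{align*}
The quantities $A_+$, $A_-$ and $B$ are strictly positive.

\subsection{The Asymptotic Properties}

Let $L^{(1)}$ be the infimum of $L_T$ over the causal matrices in $\Theta$, that is, those with all eigenvalues inside the unit circle. Let $L^{(0)}$ be its infimum over the rest of $\Theta$.

\head{Proposition 1:} In model (\ref{model}), under Assumption 1, both infima are attained with probability tending to one, and
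\begin{equation}\label{gap}
L^{(1)}-L^{(0)}=\frac nT A(\delta)+\frac B{n^2}+o_p\Big(\frac nT+\frac1{n^2}\Big).
\end{equation}
Suppose in addition that $T/n^3\to c\in[0,\infty]$.

i) If $c>c^*(\delta)$, then $\|\hat\Phi_T-\Phi_0\|_F\to0$ in probability. With probability tending to one, exactly one eigenvalue of $\hat\Phi_T$ is outside the unit circle.

ii) If $c<c^*(\delta)$, then $\|\hat\Phi_T-\Phi_1\|_F\to0$ in probability. With probability tending to one, $\hat\Phi_T$ is causal.

\nin Proof: See Appendix A.

\medskip
The terms of (\ref{gap}) can be read as follows. The population objective function at $\Phi_1$ is asymptotic to $B/n^2$, and only this kind of term matters when $n$ is fixed. The contribution $nA_+/T$ also favors the true model, because serial dependence makes the sample autocovariances at $\Phi_1$ noisier. The contribution $-n\delta A_-/T$ is due to the ridge. Replacing $1/\rho$ by $\rho$ multiplies the residual variance of the index by $\rho^2$, and the ridge discounts noise more heavily in directions of smaller variance.

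In case ii) the fitted model has no noncausal component. The portfolio decomposition in Section 5 of GHJM would then classify every portfolio as free of bubbles, including the index itself.

\head{Corollary 1:} In model (\ref{model}), under Assumption 1, $\|\hat\Phi_T-\Phi_0\|_F\to0$ in probability whenever $A(\delta)>0$. This holds for the GCov estimator and for every sequence $\delta_T\to0$.

\nin Proof: We have $c^*(\delta)<0$, so Proposition 1 i) applies along every subsequence on which $T/n^3$ converges in $[0,\infty]$. Moreover $A(0)=A_+(0)>0$.\hfill QED

\subsection{A Corrected Objective Function}

A fixed ridge may still be wanted for numerical reasons. Let $\df(\Phi)$ be the trace of $\hat\Gamma(0;\Phi)[\hat\Gamma(0;\Phi)+\delta_TI]^{-1}$, and let $\df_{\lin}(\Phi)$ be the sum of its first $n$ diagonal entries.

\head{Definition 2:} The corrected RGCov estimator $\hat\Phi^*_T$ minimizes over $\Theta$ the function
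\[
L_T^*(\Phi)=L_T(\Phi)-\frac{H\,\df(\Phi)^2-\df_{\lin}(\Phi)^2}{T},
\]
with $L_T^*=+\infty$ where $L_T=+\infty$.

\medskip
The first term of the correction is the noise level of $H$ autocovariance matrices of independent residuals. The second is the part of that noise absorbed by estimating $\Phi$.

\head{Proposition 2:} In model (\ref{model}), under Assumption 1, $\|\hat\Phi_T^*-\Phi_0\|_F\to0$ in probability for every $\delta\in[0,\infty)$.

\nin Proof: See Appendix A.

\section{Examples}

The first simulation of GHJM has $H=2$, a noncausal eigenvalue $1/\rho=1.5$, and fixed shrinkage coefficients from $0.5$ to $4$. We use these values below. That simulation also has nonzero causal eigenvalues and Student errors with four degrees of freedom, so our results do not cover it and do not predict its tables.

\subsection{Student Errors}

\head{Corollary 2:} Let $u_t$ be multivariate Student with identity scale matrix, so that $s_t\sim\nu/\chi^2_\nu$. For all sufficiently large $\nu$, depending on $\gamma,\rho,H$, Assumption 1 iii) holds and $A$ has a unique zero $\delta^*_\nu$. It is positive on $[0,\delta_\nu^*)$ and negative on $(\delta^*_\nu,\infty)$. As $\nu\to\infty$,
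\[
\nu\,\delta_\nu^*\to\frac{2\rho^2(1-\rho^{2H})(1+3\rho^2)}{2H-1+2H\rho^2}.
\]

\nin Proof: We have $\mu_j=\prod_{i\le j}(1-2i/\nu)^{-1}$ for $2j<\nu$. Hence $\mu_j\to1$, $\nu\kappa_1\to2$ and $\nu\kappa_2\to4$. The function $A_+$ is a positive combination of products of two of $a_0,a_1,b$, with coefficients $O(1/\nu)$. The function $A_-$ is a positive combination of products of three of them, with coefficients bounded away from zero. Each factor is of exact order $1/(1+\delta)$, and so is its logarithmic derivative. Therefore $f=A_+/A_-$ satisfies $f\le C(1+\delta)/\nu$ and $|f'|\le C/\nu$ on $[0,\infty)$. For large $\nu$, the function $\delta-f(\delta)$ is strictly increasing and has a single zero, equal to $f(0)(1+O(1/\nu))$. Substitution in $f(0)$ gives the limit.\hfill QED

\medskip
For $H=2$ and $\rho=2/3$ the limit is approximately $0.35$. Since $\delta^*_\nu\to0$, every fixed $\delta>0$ has $c^*(\delta)>0$ for all large $\nu$.

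\subsection{Laplace Errors}

\head{Corollary 3:} Let $s_t$ be exponential with mean one, so that $u_t$ is multivariate Laplace and has all moments. Let $H=2$ and $\rho=2/3$. Then $c^*(\delta)>0$ for every $\delta\ge1/2$.

\nin Proof: Here $\mu_1=1$, $\mu_2=2$, $\kappa_1=1$ and $\kappa_2=4$. Using $a_0\le a_1$ and $\delta a_0\ge1/3$,
\begin{align*}
\tfrac95A_+&=\tfrac{260}{729}(8a_1b+4a_0b+32b^2)\le4.3\,a_1b+11.5\,b^2,\\
\tfrac95\delta A_-&=\delta\big[2(a_0+8b)a_0a_1+\tfrac{352}9(a_0+4b)b^2\big]\ge5.3\,a_1b+13\,b^2 .
\end{align*}
Hence $A(\delta)<0$.\hfill QED

\medskip
At $\delta=1/2$ the formulas give $A\approx-0.990$, $B\approx0.0225$ and $c^*\approx43.9$. With $T=40n^3$, the RGCov estimator therefore misses the bubble with probability tending to one. The GCov and corrected RGCov estimators are already consistent with $T=\lceil n^{2.1}\rceil$.

\section{Conclusion}

In the model studied here, the two shrinkage schemes of GHJM behave differently once the dimension grows. Vanishing shrinkage gives consistency with $n^{2+\gamma}$ observations. A fixed coefficient with $A(\delta)<0$ requires $c^*(\delta)n^3$ observations, and selects the causal model below that level. The loss is entirely due to the dependence of the effective degrees of freedom on the parameter, and it can be corrected.

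The analysis does not cover $T\le n^2$, diverging shrinkage coefficients, the boundary case $c=c^*(\delta)$, or errors with few moments. We have not tried to optimize $q_0$.

\section*{Appendix A}
\setcounter{equation}{0}\renewcommand{\theequation}{a.\arabic{equation}}

\head{Proof of Proposition 1}

\head{1) Notation and population moments}

Constants $C$ do not depend on $n$ or $T$. The symbol $\circ$ is the componentwise product and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For arrays indexed by $h=1,\dots,H$, squared Frobenius norms are summed over $h$. In exact identities, $a_0$ and $a_1$ are evaluated at $\delta_T$. Put
\[
\tau=\max\{(n/T)^{1/2},\,1/n\},\qquad \eps=\sqrt n\,\tau,\qquad\text{so that}\quad n^{-1/2}\le\eps\le n^{-\gamma/2}.
\]
The remainder in (\ref{gap}) is $o_p(\tau^2)$.

Let $P=I-ww'$, $p_t=Pu_t$, $r_t=P(p_t\circ p_t)$ and $\zeta_t=w'u_t$. Then
\[
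Y_t=p_t+wy_t,\qquad y_t=-\sum_{j\ge1}\rho^j\zeta_{t+j}.
\]
The law of the sequence $(s_t,\zeta_t)$ does not depend on $n$. Given the $\sigma$-field $\mathcal F$ that it generates, the $p_t$ are independent $N(0,s_tP)$, and
\[
E(r_t|\mathcal F)=0,\qquad E(r_tp_t'|\mathcal F)=0,\qquad E(r_tr_t'|\mathcal F)=2s_t^2(1-2/n)P .
\]

Fix $k\in\{0,1\}$. Dependence on $k$ is shown only when needed. The residual at $\Phi_k$ is
\[
e_t=p_t+w\eta_t,\qquad \eta_t=\sum_{j\ge0}\pi_j\zeta_{t+j}.
\]
For $k=0$ we have $\eta_t=\zeta_t$. For $k=1$ we have $\pi_0=\rho^2$ and $\pi_j=-(1-\rho^2)\rho^j$, $j\ge1$. In both cases $\sum_j\pi_j\pi_{j+h}=0$ for $h\ge1$. The moments $\sigma_k^2=E\eta_t^2$ and $m_k=E\eta_t^2s_t$ are
\[
\sigma_0^2=\mu_1,\qquad\sigma_1^2=\rho^2\mu_1,\qquad m_0=\mu_2,\qquad m_1=\rho^2\mu_1^2+\rho^4\kappa_1 .
\]

We use two symmetries. First, $(Y_t)$ and $(-Y_t)$ have the same law, so levels and squares of residuals are uncorrelated at all lags and for all $\Phi$. Second, permuting the coordinates of any single $p_t$ preserves the joint law of all the variables. Since
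\[
e_t\circ e_t=(r_t+2n^{-1/2}\eta_tp_t)+n^{-1/2}\|e_t\|^2w,
\]
the matrix $\Gamma(0;\Phi_k)$ is block diagonal, with blocks
\[
\mu_1P+\sigma_k^2ww'\qquad\text{and}\qquad[2\mu_2(1-2/n)+4m_k/n]P+n^{-1}\Var(\|e_t\|^2)\,ww' .
\]
Here $\Var(\|e_t\|^2)\sim n^2\kappa_1$. Thus $W=[\Gamma(0;\Phi_k)+\delta_TI]^{-1/2}$ has bounded norm, even when $\delta_T=0$.

The standardized vector $x_t=W[v_t(\Phi_k)-Ev_t(\Phi_k)]$ splits into two scalar coordinates $\chi_t$, along $(w,0)$ and $(0,w)$, and an orthogonal part $X_t$:
\begin{equation}\label{split}
X_t=\big(\sqrt{a_0}\,p_t,\ \sqrt{b_k}\,(r_t+2n^{-1/2}\eta_tp_t)\big),\qquad \chi_t=(\sqrt{a_k}\,\eta_t,\ \omega_t),
\end{equation}
where
\[
b_k^{-1}=2\mu_2(1-2/n)+4m_k/n+\delta_T,\qquad \omega_t=\frac{\|e_t\|^2-E\|e_t\|^2}{(\Var\|e_t\|^2+n\delta_T)^{1/2}} .
\]
For both values of $k$, $\omega_t-(s_t-\mu_1)/\sqrt{\kappa_1}\to0$ in $L^4$. Averaging over the permutations of $p_t$ sends $X_t$ to zero, and leaves all the $\chi$'s and all the other $X$'s unchanged. This gives the following rule.

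\medskip
\nin (Z) A product of coordinates of $X$'s and $\chi$'s, taken from either value of $k$, has mean zero if some date carries exactly one factor $X$.
\medskip

Consequently, for $h\ge1$, the only possibly nonzero entry of $R_h=Ex_tx_{t-h}'$ in the splitting (\ref{split}) is $E\omega_t\omega_{t-h}$. The fourth cumulant of $\zeta_t$ is $3\kappa_1$, so
\begin{equation}\label{cov}
\Cov(\|e_t\|^2,\|e_{t-h}\|^2)=(n-1)\kappa_1\pi_h^2+3\kappa_1\sum_j\pi_j^2\pi_{j+h}^2 .
\end{equation}
With $R=(R_1,\dots,R_H)$, we obtain
\begin{equation}\label{R}
R=0\ \text{ for }k=0,\qquad \|R\|_F^2=(B+o(1))/n^2\le C\tau^2\ \text{ for }k=1 .
\end{equation}

\head{2) Truncation and concentration}

Let $\Lambda=\lceil n^\theta\rceil$. We write $\xi\prec\xi^*$, or $\xi=O_\prec(\xi^*)$, if $|\xi|\le C\Lambda^K\xi^*$ with probability tending to one, where $K$ is an absolute constant. Such bounds are uniform in any matrix arguments. For matrices, $O_\prec$ refers to the Frobenius norm. Only finitely many exponents $K$ occur in the proof, and they do not depend on $\theta$. We fix $\theta=\theta(\gamma)>0$ so small that $\Lambda^K\eps\to0$ for all of them.

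Define a truncated process as follows. Replace $u_t$ by zero unless $s_t$, $\|z_t\|_\infty$ and $|w'z_t|$ are all at most $\Lambda$, and stop the series for $y_t$ at $j=\Lambda$. A replacement has probability $O(n^{-\theta q_0})$. By the Cauchy--Schwarz inequality we can choose $q_0=q_0(\gamma)\ge100$ so that $Y_t$ changes by $O(n^{-100})$ in $L^4$.

The maps $\Phi\mapsto\hat\Gamma(h;\Phi)$ and $\Phi\mapsto\Gamma(h;\Phi)$ are polynomials with $O(n^{10})$ coefficients. These are formed from sample or population moments of total degree at most four. Truncation therefore changes these maps and their derivatives by $O_p(n^{-10})$ on $\Theta$, which is below every error term retained. We use the truncated process, centered at its own moments, for the bounds written with $\prec$. We use the original process for exact moments.

In the truncated process, all quantities attached to date $t$ depend only on the errors dated $t-H-1,\dots,t+\Lambda$. They are therefore $2\Lambda$-dependent. The variables $\|e_t\|_\infty$, $|y_t|$, $|\eta_t|$ and $|\omega_t|$ are surely $\prec1$.

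Call a random vector $f$ \emph{subgaussian} if $\|\alpha'f\|_{L^q}\prec\sqrt q\,\|\alpha\|$, uniformly in $\alpha$ and $q\ge2$. Minkowski's inequality then gives, for fixed matrices $Z$,
\begin{equation}\label{mink}
\big\|\,\|Zf\|\,\big\|_{L^q}\prec\sqrt q\,\|Z\|_F .
\end{equation}
The vector $p_t$ is subgaussian. So is $r_t$, because
\[
|\alpha'r_t|\le\Lambda\Big|\sum_i(P\alpha)_i\min(z_{it}^2,\Lambda^2)\Big|+2\Lambda^2|\alpha'Pz_t|,
\]
and Hoeffding's inequality applies to the sum, whose coefficients add up to zero. Hence $Y_t$ and $x_t$ are subgaussian.

\head{Lemma A.1:} Let $F_t$ be a stationary $2\Lambda$-dependent sequence of multilinear forms, with at most four arguments in normed spaces of dimension at most $m$. Suppose that $\|F_t\|_{L^q}\prec q^{j/2}$ for fixed unit arguments and all $q\ge2$, where $j\in\{2,3,4\}$. Then, outside an event of probability $O(\Lambda e^{-m})$,
\[
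\sup_{\text{unit arguments}}\Big|T^{-1}\sum_tF_t-EF_t\Big|\prec(m/T)^{1/2}+m^{j/2}/T .
\]

\nin Proof: A sum of at most $T$ independent centered variables with $L^q$ norms at most $q^{j/2}$ exceeds $C(\sqrt{Tx}+x^{j/2})$ in absolute value with probability at most $2e^{-x}$ [Kuchibhotla and Chakrabortty (2022), Theorem 3.1, with $\alpha=2/j$]. Split the dates into $2\Lambda+1$ classes of independent terms. The supremum is at most twice the maximum over a product of $1/8$-nets, which has at most $17^{4m}$ points. Take $x=(1+4\log17)m$.\hfill QED

\medskip
At $\Phi=\Phi_k-\Delta$ the residual is $e_t+\Delta Y_{t-1}$, and
\[
W[v_t(\Phi)-Ev_t(\Phi)]=x_t+x_t^1(\Delta)+x_t^2(\Delta,\Delta).
\]
Here $x^1_t(\Delta)$ and $x_t^2(\Delta,\Delta^*)$ are the centered versions of
\[
W(\Delta Y_{t-1},\,2e_t\circ\Delta Y_{t-1})\qquad\text{and}\qquad W(0,\,\Delta Y_{t-1}\circ\Delta^*Y_{t-1}).
\]
Writing $\Delta_i$ for the rows of $\Delta$, we assign the sizes
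\[
[x]=1,\qquad[x^1(\Delta)]=\|\Delta\|_F,\qquad[x^2(\Delta,\Delta^*)]=\Big(\sum_i\|\Delta_i\|^2\|\Delta_i^*\|^2\Big)^{1/2}\le\|\Delta\|_F\|\Delta^*\| .
\]
For $f,f^*$ of these three types and $0\le h\le H$, let
\[
\mathcal E_h(f,f^*)=T^{-1}\sum_tf_tf^{*\prime}_{t-h}-Ef_tf^{*\prime}_{t-h},\qquad N_h=\mathcal E_h(x,x),\qquad N=(N_1,\dots,N_H).
\]

\head{Lemma A.2:}

i) $\|\Var x_t\|\prec1$ and $\|\Var x^1_t(\Delta)\|\prec\|\Delta\|^2$. If $f\ne x$, then $\big\|\,\|f_t\|\,\big\|_{L^4}\prec[f]$.

ii) $\|N_h\|\prec\tau$, and the sample means of $f$ have norm $\prec\tau[f]$. If $f,f^*$ are not both $x$, then $\|\mathcal E_h(f,f^*)\|_F\prec\tau[f][f^*]$, with the factor $\tau$ omitted when both are of type $x^2$.

iii) For $h\ge1$, $\|\mathcal E_h(x^1(\Delta),x^1(\Delta))\|_F\prec\eps\|\Delta\|^2$.

iv) For $h\ge1$ and fixed $Z$, $\|x_t'Zx_{t-h}\|_{L^2}\prec\|Z\|_F$.

\medskip
\nin Proof: i) Write $x_t^1(\Delta)=K_tp_{t-1}+\varphi_t$, where $K_t$ is $W$ times the stacked matrix $(\Delta,\,2\,\mathrm{diag}(e_t)\Delta)$. Then $\|K_t\|+\|\varphi_t\|\prec\|\Delta\|$ surely, and $K_t$ depends only on errors dated $t$ or later. So $x^1_t(\Delta)/\|\Delta\|$ is subgaussian. Before multiplication by $W$, a coordinate of $x^1$ or $x^2$ is the centered product of a factor $\prec1$ and one or two linear forms $\Delta_iY_{t-1}$, for a single $i$. Minkowski's inequality gives the last claim.

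ii) Apply Lemma A.1 with $m=2n$ to products of one or two factors. Each factor is either $\alpha'x$ or one of the coordinates just described. The arguments are $\alpha$ and the rows involved. We can take $j\le3$ unless both factors are of type $x^2$, in which case $j=4$. Note that $n^{3/2}/T\le\tau$ and $n^2/T\le1$. Take a union bound over the $O(n^2)$ pairs of coordinates and sum the squares of the resulting bounds.

iii) Let $\|\Delta\|,\|\Delta^*\|,\|Z\|_F\le1$. For $h\ge1$, the vector $p_{t-h-1}$ is independent of $(x_t^1,K_{t-h})$. Conditioning on this pair and using (\ref{mink}),
\[
\|x_t^1(\Delta)'Zx^1_{t-h}(\Delta^*)\|_{L^q}\prec\sqrt q\,\big\|\,\|Z'x_t^1(\Delta)\|\,\big\|_{L^q}\prec q .
\]
Apply Lemma A.1 with $m=4n^2$ and $j=2$.

iv) By (\ref{split}), $x_{t-h}$ is built from $p_{t-h}$, $r_{t-h}$ and $w$, with scalar coefficients that are surely $\prec1$. These three vectors are subgaussian and independent of $x_t$. Use (\ref{mink}) again.\hfill QED

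\head{3) Localization}

The superscript $\lin$ denotes the upper left $n\times n$ block, which corresponds to the levels.

\head{Lemma A.3:} For $\Phi\in\Theta$,
\[
\min_k\|\Phi-\Phi_k\|_F\le C\big(\|\Gamma^{\lin}(1;\Phi)\|_F+\|\Gamma^{\lin}(2;\Phi)\|_F\big).
\]

\nin Proof: We have $EY_tY_{t-h}'=\Phi_1^h\Sigma$ for $h\ge0$, with $\Sigma=\mu_1P+\sigma_y^2ww'$ and $\sigma_y^2=Ey_t^2$. Hence
\[
\Gamma^{\lin}(h;\Phi)=(\Phi_1-\Phi)\Phi_1^{h-1}\Sigma(I-\Phi_1\Phi'),\qquad h\ge1 .
\]
With $f=\Phi w$, this gives
\begin{align*}
\|\Gamma^{\lin}(2;\Phi)\|_F&=\rho^2\sigma_y^2\,\|f-\rho w\|\,\|f-\rho^{-1}w\|,\\
\Gamma^{\lin}(1;\Phi)P&=-\mu_1\Phi P-\rho\sigma_y^2(\rho w-f)(Pf)' .
\end{align*}
One of the two norms on the right of the first line is at least $(\rho^{-1}-\rho)/2$. This bounds $\|f-\Phi_kw\|$ for some $k$, and hence $\|Pf\|$. The second line then bounds $\|\Phi P\|_F$. Finally, $\Phi-\Phi_k=\Phi P+(f-\Phi_kw)w'$.\hfill QED

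\medskip
Lemma A.1, applied to linear forms in the $Y_t$, gives $\|\hat\Gamma^{\lin}(h;\Phi)-\Gamma^{\lin}(h;\Phi)\|\prec\tau$ uniformly on $\Theta$. In particular $\|\hat\Gamma^{\lin}(0;\Phi)\|\le C$ with probability tending to one. Any positive definite $\Omega$ satisfies $\Omega^{-1}\succeq\mathrm{diag}((\Omega^{\lin})^{-1},0)$, so
\[
L_T(\Phi)\ge C^{-1}\sum_{h=1}^H\|\hat\Gamma^{\lin}(h;\Phi)\|_F^2 .
\]
On the other hand, $L_T(\Phi_k)\prec\eps^2$ by Lemma A.2 ii) and (\ref{R}). By Lemma A.3, with probability tending to one,
\begin{equation}\label{loc}
\{\Phi\in\Theta:L_T(\Phi)\le\max_kL_T(\Phi_k)+4H\eps^2\}\subset\mathcal N_0\cup\mathcal N_1,
\end{equation}
where $\mathcal N_k=\{\|\Phi-\Phi_k\|_F\le\Lambda^{K_1}\eps\}$ and $K_1$ is a large absolute constant. The radius tends to zero and $\Phi_k$ is symmetric. Hence, for large $n$, both balls lie in $\Theta$, all matrices in $\mathcal N_1$ are causal, and all matrices in $\mathcal N_0$ have exactly one eigenvalue outside the unit circle. On the event (\ref{loc}), $L^{(k)}=\inf_{\mathcal N_k}L_T$.

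\head{4) Expansion of the objective function}

Put $G_h(\Delta)=W\hat\Gamma(h;\Phi_k-\Delta)W$ for $h\ge1$, and $G_0(\Delta)=W[\hat\Gamma(0;\Phi_k-\Delta)+\delta_TI]W-I$. Then
\[
L_T(\Phi_k-\Delta)=\sum_{h=1}^H\Tr[G_h(I+G_0)^{-1}G_h'(I+G_0)^{-1}] .
\]
Let $\cA_h\Delta$ and $\mathcal Q_h(\Delta,\Delta)$ be the linear and quadratic terms of the polynomial $W\Gamma(h;\Phi_k-\Delta)W$. Let $\mathcal J_h\Delta=\mathcal E_h(x^1(\Delta),x)+\mathcal E_h(x,x^1(\Delta))$. For any random vectors,
\begin{equation}\label{cs}
\|\Cov(f,f^*)\|^2\le\|\Var f\|\,\|\Var f^*\|,\qquad\|\Cov(f,f^*)\|_F^2\le\Tr(\Var f)\,\|\Var f^*\| .
\end{equation}
Lemma A.2 therefore gives
\begin{equation}\label{ops}
\begin{gathered}
\|\cA_h\Delta\|\prec\|\Delta\|,\qquad\|\cA_h\Delta\|_F\prec\|\Delta\|_F,\\
\|\mathcal Q_h(\Delta,\Delta^*)\|_F\prec\|\Delta\|_F\|\Delta^*\|,\qquad\|\mathcal J_h\Delta\|_F\prec\tau\|\Delta\|_F .
\end{gathered}
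\end{equation}

\medskip
\nin a) The population derivative

Let $h\ge1$. The off-diagonal blocks of $\cA_h\Delta$ vanish by the sign symmetry. Consider the block of the squares, and let $f_t$ be the lower half of $x_t$. For $t'\ne t$, integrating first over $p_t$ gives
\[
\Cov(e_t\circ\Delta Y_{t-1},f_{t'})=n^{-1/2}\Delta\,E(\eta_tY_{t-1}f_{t'}') .
\]
The last expectation commutes with permutations, so it equals $\lambda P+\lambda^*ww'$, with $|\lambda^*|=|E\eta_ty_{t-1}\omega_{t'}|\le C$. By (\ref{split}), $\lambda=0$ unless $t'=t-1$. In that case $\lambda$ is a multiple of $E\eta_t\eta_{t-1}s_{t-1}=\mu_1^2\sum_j\pi_j\pi_{j+1}=0$. Thus, if $\cA_h^{\lin}$ keeps only the block of the levels,
\begin{equation}\label{quad}
(\cA_h-\cA_h^{\lin})\Delta\ \text{ has rank at most 2 and norm at most }Cn^{-1/2}\|\Delta\| .
\end{equation}
Before standardization by $W$, the block of the levels is
\begin{equation}\label{jac}
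\mu_1\Delta P\,1_{\{h=1\}}-\mu_1\rho^{h+1}ww'\Delta'\quad(k=0),\qquad
\mu_1\Delta P\,1_{\{h=1\}}+\sigma_1^2\rho^{h-1}\Delta ww'\quad(k=1).
\end{equation}
Write $\cA^{\lin}=(\cA^{\lin}_1,\dots,\cA^{\lin}_H)$. Letting $\Phi\to\Phi_k$ in Lemma A.3 shows that $\|\Delta\|_F\le C\|\cA^{\lin}\Delta\|_F$.

Let $\Pi$ be the orthogonal projector on the range of $\cA^{\lin}$, and define $\tD$ by $\cA^{\lin}\tD=-\Pi N$. By (\ref{jac}), $P\tD P=-(a_0\mu_1)^{-1}PN_1^{\lin}P$. The rest of $\tD$ is a bounded linear function of the matrices $N_h^{\lin}-PN_h^{\lin}P$, which have rank at most two. Therefore
\[
\|\tD\|\prec\tau,\qquad\|\tD\|_F\prec\eps .
\]
We take $K_1$ large enough that $\Phi_k-\tD\in\mathcal N_k$ with probability tending to one.

\medskip
\nin b) Expansion around $\tD$

Put $U_h=N_h+\cA_h\tD$ and $V_h=\mathcal J_h\tD+\mathcal Q_h(\tD,\tD)$. By (\ref{ops}), $\|U_h\|\prec\tau$, $\|U_h\|_F\prec\eps$ and $\|V_h\|_F\prec\eps\tau$. We claim that
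\begin{equation}\label{G}
G_h(\tD)=R_h+U_h+V_h+O_\prec(\tau^2)\quad(h\ge1),\qquad G_0(\tD)=U_0+O_\prec(\eps\tau).
\end{equation}
At $\tD$ we have $[x^1]\prec\eps$ and $[x^2]\prec\eps\tau$. The omitted terms are of four kinds. Products of sample means are $O_\prec(\tau^2)$. Population terms of degree three or four are $O_\prec(\eps\tau^2)$ by (\ref{cs}). Sampling errors involving $x^2$ are $O_\prec(\eps\tau^2)$ by Lemma A.2 ii). The error $\mathcal E_h(x^1,x^1)$ is $O_\prec(\eps\tau^2)$ for $h\ge1$ by Lemma A.2 iii), and $O_\prec(\eps^2\tau)$ for $h=0$ by Lemma A.2 ii). This proves (\ref{G}).

Write a point of $\mathcal N_k$ as $\Phi_k-\tD-D$, and put $d=\|D\|_F\prec\eps$. Then
\begin{equation}\label{inc}
G_h(\tD+D)=G_h(\tD)+\cA_hD+O_\prec((\tau+d)d),\qquad0\le h\le H .
\end{equation}
To see this, expand by multilinearity. Every term containing $D$ has a factor $d$. Sampling errors and products of means have a further factor $\tau$, except for the pair $(x^2,x^2)$. That pair, and all population terms of degree at least two, have a further factor $\|\tD\|+\|D\|\prec\tau+d$. In particular $\|G_0\|\prec\eps$ on $\mathcal N_k$. So $L_T$ is continuous there and its infimum is attained, with probability tending to one.

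For $\|G_0\|\le1/2$, let $\Psi(G,G_0)=\Tr[G(I+G_0)^{-1}G'(I+G_0)^{-1}]-\|G\|_F^2$. Then
\[
\Psi(G,G_0)=-\langle G'G+GG',G_0\rangle+O(\|G\|_F^2\|G_0\|^2),
\]
and the gradient of $\Psi$ has Frobenius norm at most $C\|G\|_F(\|G\|+\|G_0\|)$. Moving from $\tD$ to $\tD+D$ thus changes $\Psi(G_h,G_0)$ by $O_\prec(\eps(\tau+d)d)$. Combining this with (\ref{R}), (\ref{G}) and (\ref{inc}),
\begin{equation}\label{exp}
L_T(\Phi_k-\tD-D)=\sum_{h=1}^H\|R_h+N_h+\cA_h(\tD+D)\|_F^2+\mathcal C+O_\prec(\eps(\tau^2+d^2)),
\end{equation}
where
\[
\mathcal C=\sum_{h=1}^H\big\{2\langle U_h,V_h\rangle-\langle U_h'U_h+U_hU_h',U_0\rangle\big\}.
\]

\medskip
\nin c) The cubic term

Norm bounds give only $\mathcal C\prec\eps^2\tau$, which is not enough. We show that $\mathcal C\prec\eps\tau^2$.

Write $N=T^{-1}\sum_t\xi_t$, with $\xi_t=(x_tx_{t-h}'-R_h)_{1\le h\le H}$. Then $\|\xi_t\|_F\prec n$ surely, and $\|\langle Z,\xi_t\rangle\|_{L^2}\prec\|Z\|_F$ for fixed $Z$, by Lemma A.2 iv). The matrices $\tD$ and $U_h$, $h\ge1$, are images of $N$ under nonrandom linear maps of norm $\prec1$ for the Frobenius norm. Hence
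\[
\mathcal C=T^{-3}\sum_{t_1,t_2,t_3}\mathcal B_{t_3}(\xi_{t_1},\xi_{t_2}),
\]
where $\mathcal B_t$ is a centered random bilinear form attached to date $t$. It satisfies
\[
|\mathcal B_t(Z,Z^*)|\prec n\|Z\|_F\|Z^*\|_F\ \text{ surely},\qquad\|\mathcal B_t(Z,Z^*)\|_{L^2}\prec\|Z\|_F\|Z^*\|_F\ \text{ for fixed }Z,Z^* .
\]
Indeed, the terms arising from $\mathcal J_h$ and $N_0$ are centered versions of $x_t^1(\Delta)'Ux_{t-h}$, of $(Ux_t)'(U^*x_t)$, or of their transposed analogues. They are bounded by the Cauchy--Schwarz inequality, (\ref{mink}) and Lemma A.2 i). The terms arising from $\mathcal Q_h$ and $\cA_0$ are nonrandom trilinear forms of norm $\prec1$, with $\xi_t$ as third argument.

Each summand is thus surely $\prec n^3$. If one of its dates is more than $2\Lambda$ away from the other two, conditioning on those two shows that its $L^2$ norm is $\prec n^2$. Now expand $E\mathcal C^2$, and group the six dates into clusters by linking dates at distance at most $2\Lambda$. A cluster of size one gives expectation zero. Configurations with at most two clusters number $O_\prec(T^2)$, and each contributes $O_\prec(n^6)$. Configurations with three clusters of size two number $O_\prec(T^3)$. In these, each triple has a date far from its other two, so each contributes $O_\prec(n^4)$. By Chebyshev's inequality,
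\[
\mathcal C\prec n^3T^{-2}+n^2T^{-3/2}\le2\eps\tau^2 .
\]

\medskip
\nin d) Minimization

By (\ref{quad}) and $n^{-1/2}\le\eps$, we may replace $\cA_h$ by $\cA_h^{\lin}$ in (\ref{exp}). Since $\Pi R=0$, uniformly on $\mathcal N_k$,
\begin{equation}\label{final}
L_T(\Phi_k-\tD-D)=\|R+N\|_F^2-\|\Pi N\|_F^2+\|\cA^{\lin}D\|_F^2+O_\prec(\eps(\tau^2+d^2)).
\end{equation}
As $\|\cA^{\lin}D\|_F^2\ge d^2/C$, it follows that
\begin{equation}\label{min}
L^{(k)}=\|R+N\|_F^2-\|\Pi N\|_F^2+o_p(\tau^2).
\end{equation}

\head{5) Comparison of the two minima}

We write $[\,\cdot\,]_0^1$ for the value at $k=1$ minus the value at $k=0$. With the coefficients $\pi_h$ of $k=1$, put
\[
S=\sum_{h=1}^H\pi_h^2=(1-\rho^2)\rho^2(1-\rho^{2H}).
\]
Split $R_h+N_h=T^{-1}\sum_tx_tx_{t-h}'$ into four blocks according to (\ref{split}). In the $(\chi,\chi)$ block, the four entries of $N_h$ are $\prec T^{-1/2}$ by Chebyshev's inequality. This block has squared norm $\|R_h\|_F^2+o_p(\tau^2)$. The squared norms of the other three blocks are $T^{-2}$ times the sums over $t,t'$ of
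\[
(X_t'X_{t'})(X_{t-h}'X_{t'-h}),\qquad(X_t'X_{t'})(\chi_{t-h}'\chi_{t'-h}),\qquad(\chi_t'\chi_{t'})(X_{t-h}'X_{t'-h}).
\]

\medskip
\nin a) The terms with $t\ne t'$

Within each sum, the terms for distinct pairs $t'<t$ are orthogonal by (Z), also across the two values of $k$. For the first sum, this is because a nonzero product moment requires both the latest dates and the earliest dates to coincide.

Given $\mathcal F$, the variables $p_t'p_{t'}$, $p_t'r_{t'}$ and $r_t'r_{t'}$ are Gaussian polynomials of degree at most four. Their conditional second moments are $O(n)$ times powers of $s_t$ and $s_{t'}$. By the equivalence of moments of such polynomials, they are $O(\sqrt n)$ in $L^8$. Since $b_1-b_0=O(1/n)$, (\ref{split}) gives $X_t'X_{t'}=O(\sqrt n)$ and $[X_t'X_{t'}]_0^1=O(1)$ in $L^4$. In all three sums, each summand therefore changes by $O(\sqrt n)$ in $L^2$ between $k=0$ and $k=1$. These terms contribute $O_p(\sqrt n/T)$ to $[\|R+N\|_F^2]_0^1$.

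\medskip
\nin b) The terms with $t=t'$

These add up to $T^{-2}\sum_t\ell_t\ell_{t-h}+O_p(1/T)$, where
\[
\ell_t=\|x_t\|^2=a_0\|p_t\|^2+b_k\big(\|r_t\|^2+4n^{-1/2}\eta_tr_t'p_t+4n^{-1}\eta_t^2\|p_t\|^2\big)+a_k\eta_t^2+\omega_t^2 .
\]
We have $\|p_t\|^2/n-s_t\to0$ and $\|r_t\|^2/n-2s_t^2\to0$ in $L^4$. The variable $n^{-1/2}r_t'p_t=n^{-1/2}\sum_ip_{it}^3$ is bounded in $L^4$, and $n(b_1-b_0)\to-4b^2(m_1-m_0)$. Put
\[
g(s)=a_0s+2bs^2,\qquad\psi_t=(a_k+4bs_t)\eta_t^2-8b^2m_ks_t^2 .
\]
Then, with errors tending to zero in $L^2$,
\begin{equation}\label{lev}
\ell_t/n=g(s_t)+o(1),\qquad[\ell_t]_0^1=[\psi_t]_0^1+4b\,[\eta_t]_0^1\,n^{-1/2}r_t'p_t+o(1).
\end{equation}
Given $\mathcal F$, the $r_t'p_t$ are independent and centered, so their contribution averages to zero. The ergodic theorem for $(s_t,\zeta_t)$ gives
\[
\Big[\frac1{nT}\sum_t\ell_t\ell_{t-h}\Big]_0^1\ \stackrel{p}{\to}\ \big[E\{(g(s_{t-h})+g(s_{t+h}))\psi_t\}\big]_0^1 .
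\]
Now $Eg(s_t)=\bar g$ and $E\psi_t=a_k\sigma_k^2+4\delta b^2m_k$. The variable $s_{t-h}$ is independent of $\psi_t$. The conditional mean of $\eta_t^2$ given all the scales is $\sum_j\pi_j^2s_{t+j}$, so
\[
\Cov(g(s_{t+h}),\psi_t)=\pi_h^2(a_k+4b\mu_1)(a_0\kappa_1+2b\kappa_2).
\]
Summing over $h$ and using (\ref{R}),
\begin{equation}\label{tot}
\big[\|R+N\|_F^2\big]_0^1=\frac B{n^2}+\frac nT\Big\{2H\bar g\,[E\psi_t]_0^1+S(a_1+4b\mu_1)(a_0\kappa_1+2b\kappa_2)\Big\}+o_p(\tau^2).
\end{equation}

\medskip
\nin c) The part absorbed by estimation

By (\ref{jac}), the range of $\cA^{\lin}$ is the orthogonal sum of four spaces. The first is the $(P,P)$ block at lag one, on which $N$ is the same for $k=0$ and $k=1$. The second is a line in the $(w,w)$ entries, which contributes $O_\prec(1/T)$ to $\|\Pi N\|_F^2$. The other two are copies of the orthogonal complement of $w$. Up to end terms of order $o_p(n/T)$, each of them contributes $a_0a_k\|T^{-1}\sum_t\beta_tp_t\|^2$, with the following $\mathcal F$-measurable $\beta_t$:
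\begin{align*}
k=0:&\qquad\beta_t=\zeta_{t+1}\quad\text{and}\quad\beta_t=\textstyle\sum_{h=2}^H\alpha_h\zeta_{t+h};\\
k=1:&\qquad\beta_t=\eta_{t+1}\quad\text{and}\quad\beta_t=\textstyle\sum_{h=1}^H\alpha_h\eta_{t-h}.
\end{align*}
In each sum, $(\alpha_h)$ is the unit vector proportional to $(\rho^h)$.

Given $\mathcal F$, the squared norm $\|T^{-1}\sum_t\beta_tp_t\|^2$ is $T^{-2}\sum_t\beta_t^2s_t$ times a $\chi^2(n-1)$ variable. It therefore equals $(n/T)(E\beta_t^2s_t+o_p(1))$. In the first three cases, $\beta_t$ is independent of $s_t$ and $E\beta_t^2s_t=\mu_1\sigma_k^2$. In the last case, the coefficient of $\zeta_t$ in $\beta_t$ is $\sum_h\alpha_h\pi_h=-\sqrt S$, so $E\beta_t^2s_t=\mu_1\sigma_1^2+\kappa_1S$. Hence
\begin{equation}\label{abs}
\big[\|\Pi N\|_F^2\big]_0^1=\frac nT\Big\{2a_0\mu_1[a_k\sigma_k^2]_0^1+a_0a_1\kappa_1S\Big\}+o_p(\tau^2).
\end{equation}

\medskip
\nin d) End of the proof

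Subtract (\ref{abs}) from (\ref{tot}). The terms containing $S$ add up to $A_+(\delta)$. Since
\[
[a_k\sigma_k^2]_0^1=-\delta(1-\rho^2)\mu_1a_0a_1,\qquad[m_k]_0^1=-(1-\rho^2)(\mu_2+\rho^2\kappa_1),
\]
the remaining terms add up to
\begin{equation}\label{neg}
2H\bar g\,[E\psi_t]_0^1-2a_0\mu_1[a_k\sigma_k^2]_0^1=-\delta A_-(\delta).
\end{equation}
With (\ref{min}), this proves (\ref{gap}). If $T/n^3\to c\ne c^*(\delta)$, then $L^{(1)}-L^{(0)}$ has the sign of $c-c^*(\delta)$ with probability tending to one. By (\ref{loc}), every global minimizer then lies in $\mathcal N_0$ in case i), and in $\mathcal N_1$ in case ii).\hfill QED

\head{Proof of Proposition 2}

Since $0\le\df_{\lin}\le\df\le2n$, the correction lies between $0$ and $4H\eps^2$. By (\ref{loc}), it suffices to minimize $L_T^*$ on $\mathcal N_0\cup\mathcal N_1$. On $\mathcal N_k$,
\[
\hat\Gamma(0;\Phi)[\hat\Gamma(0;\Phi)+\delta_TI]^{-1}=I-\delta_TW(I+G_0)^{-1}W .
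\]
Setting $G_0=0$ gives the population values $\df^{(k)}=E\ell_t$ and $\df_{\lin}^{(k)}=(n-1)a_0\mu_1+a_k\sigma_k^2$. By (\ref{G}) and (\ref{inc}), each of $\df$ and $\df_{\lin}$ differs from its population value by
\[
\langle Z,G_0\rangle+O(\|G_0\|_F^2)=\langle Z,N_0\rangle+\langle Z,\cA_0\tD\rangle+O_\prec(\eps^2+\sqrt n\,d),
\]
for a nonrandom $Z$ with $\|Z\|\le C$. The first term on the right is an average of centered $2\Lambda$-dependent variables of size $\prec n$, so it is $\prec\eps$. The second equals $\langle Z^*,N\rangle$ for a nonrandom $Z^*$ with $\|Z^*\|_F\prec\sqrt n$, so it is $\prec\tau$ by Lemma A.2 iv). The correction thus differs from its population value by
\[
O_\prec\big((n/T)(\eps+\sqrt n\,d)\big)=O_\prec(\eps(\tau^2+d^2)),
\]
which is absorbed by the remainder in (\ref{final}). By (\ref{lev}) and (\ref{neg}),
\[
\big[H(\df^{(k)})^2-(\df_{\lin}^{(k)})^2\big]_0^1=-n\,\delta A_-(\delta)+o(n).
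\]
Consequently
\[
\min_{\mathcal N_1}L_T^*-\min_{\mathcal N_0}L_T^*=\frac nTA_+(\delta)+\frac B{n^2}+o_p(\tau^2).
\]
This is positive with probability tending to one, so $\hat\Phi_T^*\in\mathcal N_0$ with probability tending to one.\hfill QED

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Bec, F., H. B. Nielsen, and S. Sa\"idi (2020). Mixed causal-noncausal autoregressions: Bimodality issues in estimation and unit root testing. \emph{Oxford Bulletin of Economics and Statistics} 82, 1413--1428.

Cubadda, G., F. Giancaterini, A. Hecq, and J. Jasiak (2024). Optimization of the generalized covariance estimator in noncausal processes. \emph{Statistics and Computing} 34. arXiv:2306.14653.

Francq, C., R. Roy, and J.-M. Zako\"ian (2005). Diagnostic checking in ARMA models with uncorrelated errors. \emph{Journal of the American Statistical Association} 100, 532--544.

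Giancaterini, F., A. Hecq, J. Jasiak, and A. Manafi Neyazi (2025). Regularized generalized covariance (RGCov) estimator. arXiv:2504.18678.

Giancaterini, F., A. Hecq, J. Jasiak, and A. Manafi Neyazi (2026). Shrinkage regularization for (non)linear serial dependence test. arXiv:2603.10152.

Gourieroux, C. and J. Jasiak (2017). Noncausal vector autoregressive process: Representation, identification and semi-parametric estimation. \emph{Journal of Econometrics} 200, 118--134.

Gourieroux, C. and J. Jasiak (2023). Generalized covariance estimator. \emph{Journal of Business \& Economic Statistics} 41, 1315--1327.

Han, C. and P. C. B. Phillips (2006). GMM with many moment conditions. \emph{Econometrica} 74, 147--192.

Kuchibhotla, A. K. and A. Chakrabortty (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: Applications in covariance estimation and linear regression. \emph{Information and Inference} 11, 1389--1456.

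Manafi Neyazi, A. (2025). Generalized covariance estimator under misspecification. arXiv:2509.13492.

Newey, W. K. and F. Windmeijer (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77, 687--719.
\endgroup

\end{document}
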